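# The Price of Data Sharing in Bayesian Online Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Base learners in online model selection can keep their observations private or share them. What does sharing do to the regret of the meta learner? We answer this question for the posterior-sampling algorithm B-MS of Afshar, Zhang and Pacchiano in $K$-armed Gaussian bandits. For a pool made of a greedy learner and Thompson samplers with variance factors $v_i$, the Bayesian regret is

$$T^{1/(1+\sum_i v_i)+o(1)}\ \text{ with private data},\qquad T^{1/(1+\max_i v_i)+o(1)}\ \text{ with shared data}.$$

Sharing is therefore polynomially worse as soon as two learners explore. We also find the exact exponents for pools that include horizon-tuned UCB learners. On some of these pools, B-MS has polylogarithmic regret with private data, while every meta learner has nearly linear regret with shared data.

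## 1 Introduction

In a stochastic bandit, a learner repeatedly picks an arm, sees a noisy reward, and is judged by its regret against the best arm. Standard algorithms have an exploration parameter, and a poor value turns logarithmic regret into polynomial regret. Online model selection avoids committing to one value: a *meta learner* holds a pool of *base learners* and decides in each round which of them acts [Agarwal et al., 2017; Pacchiano et al., 2020].

Afshar, Zhang and Pacchiano [2026] proposed a Bayesian meta learner, B-MS. It draws an environment from the posterior and selects the base learner whose past actions have the least regret there. They state a regret bound of order $\sqrt T$. They also test a variant that passes every observation to every base learner. It does better in their experiments, which they attribute to the faster progress of learners that see more data.

Sharing has a second effect. A learner explores until its own data satisfy it. Given the data of others it stops sooner, and the pool collects less evidence in total. A $\sqrt T$ bound is too coarse to weigh the two effects, so we determine the growth rate itself. Our contributions are the following.

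- **Exact Regret Exponents.** We find the exponent of B-MS, with private and with shared data, for every pool of Gaussian Thompson samplers and horizon-tuned UCB learners that includes a greedy learner.
- **Sharing Never Improves the Exponent.** On these pools, sharing replaces the sum of the exploration parameters by their maximum. A lower bound of the same form holds for every meta learner.
- **An Oracle Inequality Without a $\sqrt T$ Term.** For arbitrary base learners, we bound the regret of B-MS with polylogarithmic overhead. With private data, B-MS can beat every base learner by a polynomial factor.
- **Loss of Logarithmic Regret.** Given a greedy learner and any asymptotically optimal anytime learner, B-MS with private data has regret at least $T^{1/2-o(1)}$ in every environment with distinct means.

## 2 Preliminaries

**Bayesian Gaussian Bandits.** There are $K\ge2$ arms with means $\mu\sim\mathcal N(0,I_K)$, and arm $a$ returns $\mathcal N(\mu_a,1)$ rewards. This is the environment of the UCB experiment of Afshar et al. Let $a^\star$ be the best arm, let $\Delta_a=\mu_{a^\star}-\mu_a$, and let $a_t$ be the arm played in round $t$. Then

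$$\mathrm{Regret}_T=\sum_{t\le T}\Delta_{a_t},\qquad \mathrm{BayesRegret}_T=\mathbb E[\mathrm{Regret}_T].$$

Let $\mathcal F_t$ be the history before round $t$, and $N_t(a)$ the number of pulls of $a$ in it. Given $\mathcal F_t$, the $\mu_a$ are independent Gaussians with means $m_t(a)$ and variances $\sigma_t(a)^2=1/(N_t(a)+1)$. We write $\mathbb P_\lambda$ and $\mathbb E_\lambda$ when the mean vector is fixed to $\lambda$.

**Index Learners.** An *index learner* with parameter $v\ge0$ plays each arm once in its first $K$ selections. At its $n$-th selection, $n>K$, it plays a maximizer of

$$I(a)=\hat\mu(a)+\xi_n(a)\sqrt{v/k(a)}.$$

Here $k(a)$ and $\hat\mu(a)$ are the number and the average of the rewards of $a$ that it has been given. We use three types.

- $\mathrm{TS}(v)$ takes the $\xi_n(a)$ to be independent standard normals. The case $v=1$ is Thompson Sampling with a flat prior.
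- $\mathrm{UCB}(v)$ takes $\xi_n(a)=\sqrt{2\log T}$.
- The *greedy* learner has $v=0$.

## 3 Problem Setup

The meta learner has $M$ base learners. In round $t$:

1. It selects $i_t\in[M]$, before that learner draws its randomness for the round.
2. Learner $i_t$ chooses $a_t$, and a reward $r_t$ is observed.
3. The pair $(a_t,r_t)$ goes to the meta learner, and either to learner $i_t$ alone (*private data*) or to all learners (*shared data*).

Let $n_t^i(a)$ count the pulls of $a$ made by learner $i$ before round $t$, and let $n_t^i=\sum_an_t^i(a)$. The following notion takes the place of the regret coefficient.

**Definition 3.1 (Good Learner).** Let $x\ge1$, and let $\lambda$ be a mean vector with best arm $g$ and gaps $D_a$. Learner $i$ is *$x$-good for $\lambda$* at round $t$ if

$$n_t^i(a)\le x\min\{D_a^{-2},\,N_t(g)+1\}\qquad\text{for all }a\ne g.$$

> **Objective.** For a fixed pool, find the exponent $\alpha$ with $\mathrm{BayesRegret}_T=T^{\alpha+o(1)}$, under private and under shared data.

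General model selection guarantees contain a $\sqrt T$ term [Agarwal et al., 2017; Dann et al., 2024; Afshar et al., 2026], which is unavoidable in the worst case [Pacchiano et al., 2020]. Arora et al. [2021] obtain polylogarithmic regret when there is a gap between the best arms available to different learners. They use independent copies of a learner to control its failure probability. Our learners all have the same arms, so there is no such gap.

Greedy learners are known to free ride on shared exploration [Jung et al., 2020; Li et al., 2025]. Li et al. fix the allocation between learners and leave adaptive allocation to future work. The idea that isolation protects a group from settling on a wrong arm appears in Zollman [2007]; see also Hedden and Raghavan [2026].

Technically, the closest work concerns polynomial regret tails of a single learner [Audibert et al., 2009; Fan and Glynn, 2021]. Our change of measure is that of Fan and Glynn, which builds on Lai and Robbins [1985]. The new difficulty is that the posterior determines how often each learner runs, and this in turn determines the posterior.

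## 4 Methodology & Algorithm

We analyze B-MS without modification.

> **Algorithm 1: B-MS** [Afshar et al., 2026]. In round $t$:
> 1. Draw $\tilde\mu_t$ from the posterior given $\mathcal F_t$. Let $b_t$ be its best arm and $\tilde\Delta_t(a)$ its gaps.
> 2. Compute the potentials $\phi_t(i)=\sum_an_t^i(a)\tilde\Delta_t(a)$.
> 3. Select $i_t\in\arg\min_i\phi_t(i)$.

The original algorithm first selects each learner once. This is a way of breaking ties, since an unused learner has potential zero. Our results hold for every tie-breaking rule.

Write $\bigoplus_i$ for $\sum_i$ under private data and for $\max_i$ under shared data. For a pool of index learners, define

$$\gamma_i(\alpha)=\begin{cases}\alpha v_i&\text{for }\mathrm{TS}(v_i),\\ v_i&\text{for }\mathrm{UCB}(v_i),\end{cases}\qquad \gamma(\alpha)=\bigoplus_i\gamma_i(\alpha),$$

and let $\alpha^\star=\min\{\alpha\ge0:\alpha+\gamma(\alpha)\ge1\}$.

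The following heuristic explains this definition. When the sample agrees with the greedy learner's arm, that learner has the least potential. The others act essentially only when the sample disagrees. If this has probability $T^{\alpha-1}$, they get about $T^\alpha$ rounds, and the Bayesian regret is also about $T^\alpha$.

In that many rounds, learner $i$ explores until its own data give an error probability of $T^{-\gamma_i(\alpha)}$. Private evidence adds up in the posterior, whereas shared evidence only reaches the largest individual demand. Consistency requires $1-\alpha=\gamma(\alpha)$.

## 5 Analysis

### 5.1 Assumptions

1. **(Fixed Pool)** The number of arms, the number of learners and their parameters are fixed as $T\to\infty$. Hidden constants, and the power of $\log T$ in $\widetilde{\mathcal O}$, may depend on them.
2. **(No Side Information)** Learners and meta learners act on observed data and on randomness independent of the environment.

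We set $L=c_0\log T$ for a constant $c_0\ge24$. For index learners we take $c_0=24(1+\max_iv_i)$.

### 5.2 Key Lemmas

The four lemmas below are proved in Appendix A.1.

**Lemma 5.1 (Oracle Inequality).** *Run B-MS on arbitrary base learners, with private or shared data. Let $q_t(x)$ be the probability that no learner is $x$-good for $\mu$ at round $t$. Uniformly in $x\ge1$,*

$$\mathrm{BayesRegret}_T=\mathcal O\Big(x\log^{5/2}T+\log^{1/2}T\sum_{t\le T}q_t(x)\Big).$$

**Lemma 5.2 (Existence of a Good Learner).** *Run any meta learner on index learners. Fix $\mu$ with distinct coordinates and $\|\mu\|_\infty\le\sqrt L/2$. Let $\alpha\in[0,1]$ and $x=32KT^\alpha L^5$. Then some learner is $x$-good for $\mu$ at all rounds $t\le T+1$, except with probability $\widetilde{\mathcal O}(T^{-\gamma(\alpha)})+\mathcal O(T^{-2})$, uniformly in $\mu$ and $\alpha$.*

Say that a meta learner has *exploration level at most $\beta$* if, for every $\epsilon>0$ and every $\lambda$ with distinct coordinates, best arm $g$ and gaps $D_a$,

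$$\liminf_{T\to\infty}\ \mathbb P_\lambda\Big(N_{T+1}(a)\le\frac{2(\beta+\epsilon)\log T}{D_a^2}\ \text{ for all }a\ne g\Big)>0.$$

Level $1$ corresponds to the Lai–Robbins lower bound.

**Lemma 5.3 (Under-Exploration).** *Consider a pool of index learners.*

*(a) Every meta learner has exploration level at most $\bigoplus_iv_i$.*

*(b) If the pool contains a greedy learner and $0<\alpha^\star<1$, then B-MS has exploration level at most $1-\alpha^\star$.*

**Lemma 5.4 (Change of Measure).** *If the exploration level is at most $\beta$, then $\mathbb E_\mu[\mathrm{Regret}_T]\ge T^{1-\beta-o(1)}$ for every $\mu$ with distinct coordinates. The same bound holds for $\mathrm{BayesRegret}_T$.*

**Theorem 5.5 (Exact Regret Exponent).** *Consider a pool of index learners. Let $S$ and $V$ be the sum and the maximum of the parameters of its TS learners. Define $S'$ and $V'$ likewise for its UCB learners, with empty sums and maxima equal to zero. Then*

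$$\alpha^\star=\frac{(1-S')_+}{1+S}\ \ \text{(private data)},\qquad \alpha^\star=\min\Big\{(1-V')_+,\ \frac1{1+V}\Big\}\ \ \text{(shared data)},$$

*and B-MS has $\mathrm{BayesRegret}_T=\widetilde{\mathcal O}(T^{\alpha^\star})$. If the pool contains a greedy learner, then*

$$\mathrm{BayesRegret}_T=T^{\alpha^\star+o(1)},$$

*and the lower bound also holds for the expected regret in every environment with distinct means.*

*Proof.* We have $\gamma(\alpha)=\alpha S+S'$ with private data and $\gamma(\alpha)=\max\{\alpha V,V'\}$ with shared data. This gives the formulas.

For the upper bound, apply Lemma 5.2 at $\alpha^\star$. Its condition on $\mu$ fails with probability $\mathcal O(T^{-3})$, and $\gamma(\alpha^\star)\ge1-\alpha^\star$. Hence both $x$ and $\sum_tq_t(x)$ are $\widetilde{\mathcal O}(T^{\alpha^\star})$, and Lemma 5.1 applies.

For the lower bound, combine Lemma 5.4 with Lemma 5.3(b) if $0<\alpha^\star<1$. If $\alpha^\star=1$, all learners are greedy and we use Lemma 5.3(a) instead. If $\alpha^\star=0$, the initial pulls already incur constant regret. ∎

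**Theorem 5.6 (Arbitrary Meta Learners).** *On a pool of index learners, every meta learner has Bayesian regret at least $T^{1-\sum_iv_i-o(1)}$ with private data, and at least $T^{1-\max_iv_i-o(1)}$ with shared data.*

*Proof.* Combine Lemmas 5.3(a) and 5.4. ∎

### 5.3 Understanding the Theoretical Guarantee

An index learner run alone has exponent $(1-v)_+$ (Appendix A.2). The table lists the exponents for pools consisting of a greedy learner and $m$ further learners.

| Further learners | Best learner alone | B-MS, private | B-MS, shared |
|---|---|---|---|
| $\mathrm{TS}(1)$ | $0$ | $1/(m+1)$ | $1/2$ |
| $\mathrm{TS}(1/\sqrt m)$ | $1-1/\sqrt m$ | $1/(1+\sqrt m)$ | $\sqrt m/(1+\sqrt m)$ |
| $\mathrm{UCB}(1/m)$ | $1-1/m$ | $0$ | $1-1/m$ |

- **Data sharing.** The shared exponent is never below the private one. It is strictly larger whenever it is positive and at least two learners have $v_i>0$. In the last row, Theorem 5.6 shows that no meta learner can reduce the shared exponent.
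- **Number of base learners.** The bound of Afshar et al. grows with $M$. With private data, each added exploring learner lowers the exponent until it reaches zero, even if it duplicates an existing learner.
- **Horizon.** The $\sqrt T$ rate is not a barrier for this prior. Adding one $\mathrm{UCB}(1)$ learner to any of these pools makes the regret polylogarithmic.

## 6 Comparison with Thompson Sampling

Thompson Sampling alone has polylogarithmic Bayesian regret. Giving B-MS a choice between Thompson Sampling and greedy raises this to $T^{1/2+o(1)}$. The loss is not specific to Thompson Sampling.

For $v>0$, call a learner *$v$-logarithmic* if it does not depend on $T$ and has the following property. Run alone in any environment with distinct means, its number of pulls of each suboptimal arm $a$ in $n$ rounds, divided by $\log n$, tends to $2v/\Delta_a^2$ in probability.

**Theorem 6.1.** *Suppose data are private and each learner is either greedy, with $v_i=0$, or $v_i$-logarithmic. Let $S=\sum_iv_i>0$ and $v_{\min}=\min_iv_i$. Then B-MS has expected regret at least $T^{1-\beta-o(1)}$, under the prior and in every environment with distinct means, where*

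$$\beta=\sum_i\max\Big\{v_{\min},\ \frac{v_i}{1+S}\Big\}.$$

*If the pool contains a greedy learner, then $1-\beta=1/(1+S)$.*

*Proof.* See Appendix A.1.

Consider an anytime learner whose expected number of pulls of each suboptimal arm is $(2+o(1))\log n/\Delta_a^2$ in every environment. By Lai and Robbins [1985, Theorem 2], for each $\epsilon>0$ it makes at least $(2-\epsilon)\log n/\Delta_a^2$ pulls with probability tending to one. It is therefore $1$-logarithmic, which gives the $T^{1/2-o(1)}$ bound stated in the introduction.

Theorem 6.1 also covers the UCB experiment of Afshar et al. Their learner with radius $c$ and a fixed confidence parameter is $(c^2/2)$-logarithmic, and the upper bound $\widetilde{\mathcal O}(T^{1/(1+S)})$ applies as well (Appendix A.2). For their pool $c\in\{0.01,0.1,1,2,5,10\}$ we have $S=65.00505$. Hence, for all large $T$,

$$T^{0.0151}\le\mathrm{BayesRegret}_T\le T^{0.0152}.$$

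The regret is polynomial, although the exponent is far too small to show at their horizon of $10^3$.

## 7 Discussion and Future Work

Our results are asymptotic, and they do not contradict the data-sharing experiment of Afshar et al. That experiment has a fixed horizon and no greedy learner, and its learners start from proper priors.

Two cases remain open. Without a greedy learner, our upper and lower bounds need not match. Also, an anytime UCB learner that counts shared samples in its logarithm receives both more data and a larger bonus under sharing. We have not determined the exponent for that variant.

## 8 Conclusion

For pools of index learners that contain a greedy learner, the regret exponent of B-MS is the least $\alpha\ge0$ with $\alpha+\bigoplus_i\gamma_i(\alpha)\ge1$. Private data combine the learners' exploration by a sum, and shared data by a maximum. The resulting difference can range from polylogarithmic to nearly linear regret.

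## References

- A. Afshar, Y. Zhang, A. Pacchiano. Bayesian online model selection. arXiv:2602.17958, 2026.
- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- S. Agrawal, N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. COLT, 2012.
- R. Arora, T. Marinov, M. Mohri. Corralling stochastic bandit algorithms. AISTATS, 2021.
- A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. arXiv:2306.09136, 2023.
- J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- C. Dann, C. Gentile, A. Pacchiano. Data-driven online model selection with regret guarantees. AISTATS, 2024.
- L. Fan, P. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
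- A. Garivier, O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT, 2011.
- B. Hedden, M. Raghavan. Algorithmic monoculture and its critics. arXiv:2604.06047, 2026.
- C. Jung, S. Kannan, N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. SODA, 2020.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- S. Li, C. Wang, J. Wang. Choosing the better bandit algorithm under data sharing: When do A/B experiments work? arXiv:2507.11891, 2025.
- A. Pacchiano et al. Model selection in contextual stochastic bandit problems. NeurIPS, 2020.
- D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
- K. Zollman. The communication structure of epistemic communities. *Philosophy of Science*, 2007.

## A Appendix

### A.1 PROOFS

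Throughout, $T$ is sufficiently large and $\bar\Phi$ is the standard normal tail. Call round $t$ *clear* if $\tilde\Delta_t(a)\ge\sigma_t(b_t)/\sqrt L$ for all $a\ne b_t$.

**Lemma A.1.** *For every arm $b$,*

$$\mathbb P(b_t=b\mid\mathcal F_t)\le e^3\,\mathbb P(b_t=b,\ t\text{ is clear}\mid\mathcal F_t)+T^{-2}.$$

*Proof.* Given the other coordinates of $\tilde\mu_t$, the two probabilities are $\bar\Phi(z)$ and $\bar\Phi(z+L^{-1/2})$ for some $z$. If $z>\sqrt L$, the first is at most $T^{-2}$. Otherwise, since the normal hazard rate at $u$ is at most $1+u_+$, the logarithm of their ratio is at most $L^{-1/2}(1+\sqrt L+L^{-1/2})\le3$. ∎

#### Proof of Lemma 5.1

We exchange the true and sampled environments as in Russo and Van Roy [2014], and integrate a gap-dependent bound over the prior as in Atsidakou et al. [2023].

Let $w_t(a)=\sqrt L\,\sigma_t(a)$ and $\rho=\min_{a\ne b}|\mu_a-\mu_b|$. Let $\mathcal E$ be the event that $\rho\ge T^{-2}$ and that both $\mu_a$ and $\tilde\mu_t(a)$ lie within $w_t(a)/2$ of $m_t(a)$, for all $a$ and $t\le T$. Gaussian tail bounds and $\mathbb P(\rho\le u)\le K^2u$ give

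$$\mathbb P(\mathcal E^c)=\mathcal O(T^{-2}),\qquad \mathbb E[\mathbf 1_{\mathcal E}/\rho]=\mathcal O(\log T).\tag{1}$$

By Cauchy–Schwarz, $\mathcal E^c$ contributes $\mathcal O(1)$ to the Bayesian regret. On $\mathcal E$ every gap is at most $\sqrt L$, as seen by taking $t=1$.

Let $B_t$ be the event that no learner is $x$-good for $\tilde\mu_t$ at round $t$. Since $\tilde\mu_t$ and $\mu$ have the same law given $\mathcal F_t$, we have $\mathbb P(B_t)=q_t(x)$. Outside $B_t$, let $j$ be a learner that is $x$-good for $\tilde\mu_t$. The selection rule gives $\phi_t(i_t)\le\phi_t(j)$.

Write $a=a_t$ and $b=b_t$. On $\mathcal E$, we split the rounds with $a\ne a^\star$ into three cases.

**Case 1: $\Delta_a\le4w_t(a)$.** Then $N_t(a)+1\le16L/\Delta_a^2$. These rounds cost at most $16KL/\rho$ in total.

**Case 2: $\Delta_a>4\max\{w_t(a),w_t(a^\star)\}$.** The rounds in which $B_t$ holds cost at most $\sqrt L\sum_tq_t(x)$ in expectation. In the other rounds, we bound the term of each arm $c\ne b$ in $\phi_t(j)$.

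- If $\tilde\Delta_t(c)\ge\rho/2$, the term is at most $x/\tilde\Delta_t(c)\le2x/\rho$.
- Otherwise $\rho\le|\mu_b-\mu_c|\le\rho/2+w_t(b)+w_t(c)$, so $\min\{N_t(b),N_t(c)\}+1\le16L/\rho^2$. Since $n_t^j(c)\le\min\{N_t(c),\,x(N_t(b)+1)\}$, the term is at most $8xL/\rho$.

Thus $\phi_t(i_t)\le8KxL/\rho$. Also $\tilde\Delta_t(a)\ge\Delta_a-w_t(a)-w_t(a^\star)\ge\Delta_a/2$, so

$$n_t^{i_t}(a)\,\Delta_a\le16KxL/\rho.$$

Apply this at the last such round for each learner and arm. The total cost is at most $MK(16KxL/\rho+\sqrt L)$.

**Case 3: $4w_t(a)<\Delta_a\le4w_t(a^\star)$.** Let $U_t$ be the set of arms $u$ for which some arm $c$ has $w_t(c)<w_t(u)$ and $|m_t(u)-m_t(c)|\le5w_t(u)$. This set is $\mathcal F_t$-measurable. In Case 3 it contains $a^\star$, with $c=a$.

The cost of the round is therefore at most $4\sqrt L\,\sigma_t(a^\star)\mathbf 1\{a^\star\in U_t\}$. In expectation we may replace $a^\star$ by $b_t$. By Lemma A.1, the expected cost of Case 3 is at most $4\sqrt L\,(e^3\,\mathbb E[Y]+K/T)$, where

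$$Y=\sum_{t\le T}\sigma_t(b_t)\,\mathbf 1\{b_t\in U_t,\ t\text{ is clear}\}.$$

The terms on $\mathcal E^c$ or $B_t$ contribute at most $\mathcal O(1)+\sum_tq_t(x)$ to $\mathbb E[Y]$. Consider any other nonzero term. For $c\ne b$, Definition 3.1 gives

$$n_t^j(c)\tilde\Delta_t(c)\le x\min\big\{1/\tilde\Delta_t(c),\ \tilde\Delta_t(c)(N_t(b)+1)\big\}\le x/\sigma_t(b).$$

Since the round is clear,

$$(n_t^{i_t}-N_t(b))\,\sigma_t(b)/\sqrt L\le\phi_t(i_t)\le Kx/\sigma_t(b).$$

With $y=2Kx\sqrt L$, this gives $n_t^{i_t}+1\le y/\sigma_t(b)^2$. Moreover $b\in U_t$ implies $\rho\le6w_t(b)$. Hence

$$\sigma_t(b)\le\sqrt{y/(n_t^{i_t}+1)},\qquad n_t^{i_t}+1\le36yL/\rho^2.$$

Each pair $(i_t,n_t^{i_t})$ occurs only once. These terms therefore sum to at most

$$M\sum_{1\le n\le36yL/\rho^2}\sqrt{y/n}\ \le\ 24MKxL/\rho.$$

Adding the three cases and using (1) proves the lemma. ∎

#### Tapes and lucky selections

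Generate the rewards in advance as independent i.i.d. sequences, called *tapes*. With private data there is one tape for each learner and arm. With shared data there is one for each arm. In both cases $\hat\mu(a)$ is the average of the first $k(a)$ entries of a tape.

For index learners, fix $\alpha\in[0,1]$, and set $z_i=\sqrt{2\gamma_i(\alpha)\log T}$ and $W=\lceil T^\alpha L^2\rceil$. Call selection $n$ of learner $i$ *lucky for $a$* if $\sqrt{v_i}\,\xi_n^i(a)\ge z_i$. For UCB and greedy learners, every selection is lucky. For TS learners, selections are lucky independently with probability $\bar\Phi(\sqrt{2\alpha\log T})=\Omega(T^{-\alpha}L^{-1/2})$.

Let $\mathcal R$ be the event that, for all $i$ and $a$:

- $\sqrt{v_i}\,|\xi_n^i(a)|\le\sqrt L/2$ for all $n\le T$;
- any $W$ consecutive values of $n\le T$ include one that is lucky for $a$.

A union bound gives $\mathbb P(\mathcal R^c)=\mathcal O(T^{-2})$.

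#### Proof of Lemma 5.2

We wait for optimistic samples as in Agrawal and Goyal [2012], and use peeling as in Garivier and Cappé [2011].

Except with probability $\mathcal O(T^{-2})$, the event $\mathcal R$ holds and every tape average of length $k\le T$ is within $\frac12\sqrt{L/k}$ of its mean. Assume this. Then every index satisfies $|I(a)-\mu_a|\le\sqrt{L/k(a)}$.

Let $\bar r_k^i$ be the average of the first $k$ entries of the tape that learner $i$ reads for $a^\star$, and let

$$Z_i=\max_{k\le T}\sqrt k\,(\mu_{a^\star}-\bar r_k^i).$$

**Step 1: if $Z_i\le z_i-L^{-1/2}$, then learner $i$ is $x$-good at every round.** Fix $t$ and $a\ne a^\star$, and put

$$\kappa=\min\{4L/\Delta_a^2,\ N_t(a^\star)+1\}\ge1.$$

Consider the selections of $i$ before round $t$, after its first $K$, at which $k(a^\star)\le\kappa$. They are consecutive selections of $i$.

At any of them that is lucky for $a^\star$, we have $I(a^\star)\ge\mu_{a^\star}+(L\kappa)^{-1/2}$. The played arm $c$ has at least this index, so $k(c)\le L^2\kappa$. Playing $c$ increases $k(c)$, so at most $KL^2\kappa$ of these selections are lucky. There are thus at most $W(KL^2\kappa+1)$ of them in all.

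Later selections before round $t$ exist only if $\kappa=4L/\Delta_a^2$. At those, $I(a^\star)>\mu_{a^\star}-\Delta_a/2$, so $a$ is played only while $k(a)<\kappa$. Therefore

$$n_t^i(a)\le1+W(KL^2\kappa+1)+\kappa\le4KWL^2\kappa\le x\min\{\Delta_a^{-2},N_t(a^\star)+1\}.$$

**Step 2: the tail of $Z_i$.** Cover $[1,T]$ by $\mathcal O(L^2)$ intervals $[u,(1+1/L)u]$, and apply the Gaussian maximal inequality on each. For $0<z\le\sqrt L$,

$$\mathbb P_\mu(Z_i>z)\le\mathcal O(L^2)\exp\Big(-\frac{z^2}{2(1+1/L)}\Big)=\mathcal O(L^2)\,e^{-z^2/2}.$$

It follows that $\mathbb P_\mu(Z_i>z_i-L^{-1/2})=\mathcal O(L^2T^{-\gamma_i(\alpha)})$. If $z_i\le L^{-1/2}$, this bound is trivial.

With private data the $Z_i$ are independent, so the bounds multiply. With shared data we use the learner with the largest $\gamma_i(\alpha)$. ∎

#### Setting for the lower bounds

Fix $\lambda$ with distinct coordinates, best arm $g$ and gaps $D_a$. Fix a small $\epsilon>0$. Then choose $0<\eta<\min_{a\ne g}D_a/4$ sufficiently small in terms of $\epsilon$ and $\lambda$.

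Let $A$ be the event that every running average of every tape is within $\eta$ of its mean. It does not depend on $T$, and $\mathbb P_\lambda(A)>0$. Indeed, by the strong law there is a $k_0$ such that a centered Gaussian walk stays within $\eta(k_0/2+j)$ at all steps $j$ with positive probability. Require this of each tape after its first $k_0$ entries, and require those entries to be within $\eta/2$ of the mean.

Until the proof of Lemma 5.4 we work under $\mathbb P_\lambda(\cdot\mid A)$, and *whp* means with probability tending to one. This conditioning does not affect the $\xi_n^i$ or the law of $\tilde\mu_t$ given $\mathcal F_t$. On $A$, a greedy learner plays only $g$ after its first $K$ selections.

Call $t$ a *doubt round* if $b_t\ne g$. For $0<\alpha<1$, call round $t$ *regular* if both of the following hold:

1. $N_t(a)\le T^\epsilon$ for all $a\ne g$.
2. If $\min_in_t^i\ge T^{\alpha+\epsilon}$, then $N_t(a)\ge2(1-\alpha)\log T/(D_a+3\eta)^2$ for all $a\ne g$.

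Regularity is determined by $\mathcal F_t$.

**Lemma A.2.** *Run B-MS on any pool. If whp all rounds are regular, then whp there are at most $T^{\alpha+4\epsilon}$ doubt rounds.*

*Proof.* By Markov's inequality, it suffices to bound the expected number of regular doubt rounds by $T^{\alpha+3\epsilon}$.

First consider a regular round with $\min_in_t^i\ge T^{\alpha+\epsilon}$. Then $N_t(g)\ge T^\alpha$, and all posterior means are within $2\eta$ of the true means. For $a\ne g$ and small enough $\eta$,

$$\mathbb P(\tilde\mu_t(a)>\tilde\mu_t(g)\mid\mathcal F_t)\le\exp\Big(-\frac{(D_a-4\eta)^2}{2(\sigma_t(a)^2+\sigma_t(g)^2)}\Big)\le T^{-(1-\alpha-\epsilon)}.$$

These rounds contribute at most $KT^{\alpha+\epsilon}$.

Now consider a regular round with $n_t^j<T^{\alpha+\epsilon}$ for some $j$. Posterior means are bounded on $A$, so all sampled gaps are at most $2\sqrt L$, except with probability $\mathcal O(T^{-3})$. When they are,

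$$\phi_t(i_t)\le\phi_t(j)\le2\sqrt L\,T^{\alpha+\epsilon}.$$

If the round is also a clear doubt round, then $\tilde\Delta_t(g)\ge\sigma_t(b_t)/\sqrt L\ge(2LT^\epsilon)^{-1/2}$. Hence $n_t^{i_t}(g)\le3LT^{\alpha+3\epsilon/2}$, and condition 1 gives $n_t^{i_t}+1\le T^{\alpha+2\epsilon}$.

At most $MT^{\alpha+2\epsilon}$ rounds satisfy the last inequality. By Lemma A.1, the doubt rounds of this second kind contribute at most $e^3MT^{\alpha+2\epsilon}+\mathcal O(1)$. ∎

**Lemma A.3.** *Run any meta learner on index learners, and fix $\alpha\in[0,1]$. The following hold whp.*

*(i) All but $\sqrt{\log T}$ of the pulls of arms $a\ne g$ satisfy $k(a)\le v_i\,\xi(a)_+^2/(D_a-3\eta)^2$, where $v_i$, $k$ and $\xi$ are those of the acting learner.*

*(ii) Once learner $i$ has been selected $T^{\alpha+\epsilon}$ times, it has $k(a)\ge2\gamma_i(\alpha)\log T/(D_a+3\eta)^2$ for all $a\ne g$.*

*Proof.* (i) There are at most $MK$ initial pulls. At any other pull of $a$ with $I(g)\ge\lambda_g-2\eta$, we have

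$$\lambda_a+\eta+\xi(a)\sqrt{v_i/k(a)}\ge\lambda_g-2\eta,$$

which gives the stated inequality.

It remains to count selections with $I(g)<\lambda_g-2\eta$. These occur only for TS learners, with probability at most $e^{-k\eta^2/(2v_i)}$ when $k(g)=k$. On $A$, arm $g$ has the largest average, so a TS learner plays it with probability at least $2^{-K}$. The expected number of its selections with $k(g)=k$ is thus at most $2^K$. Summing over $k$ gives an expected count of $\mathcal O(1)$, and Markov's inequality applies.

(ii) On $\mathcal R$, the learner has had at least $T^{\epsilon/2}$ non-initial selections that are lucky for $a$. At most $KL/\eta^2$ of them play an arm $c$ with $k(c)\le L/\eta^2$. At any other, the played arm has index at most $\lambda_g+2\eta$. At that selection,

$$\lambda_a-\eta+z_i/\sqrt{k(a)}\le I(a)\le\lambda_g+2\eta.$$

Rearranging gives the bound, which persists because $k(a)$ never decreases. ∎

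#### Proof of Lemma 5.3

Each pull of $a$ increases a counter $k(a)$. There is one such counter per learner with private data, and a single one with shared data. Suppose that all but $\mathcal O(1)$ pulls of suboptimal arms have $v_i\,\xi(a)_+^2\le2h_i\log T$, for constants $h_i$. Then Lemma A.3(i) gives, whp,

$$N_{T+1}(a)\le\frac{2\log T}{(D_a-3\eta)^2}\bigoplus_ih_i+o(\log T).\tag{2}$$

(a) Whp, $\xi_n^i(a)\le\sqrt{2(1+\epsilon)\log T}$ for all $i$, $a$ and $n\le T$. So (2) holds with $h_i=(1+\epsilon)v_i$. Since $\mathbb P_\lambda(A)>0$ and $\epsilon,\eta$ can be arbitrarily small, (a) follows.

(b) Take $\alpha=\alpha^\star$, so that $\gamma(\alpha)=1-\alpha$. Whp every round is regular: condition 1 follows from the bound in (a), and condition 2 from Lemma A.3(ii). By Lemma A.2, whp there are at most $T^{\alpha+4\epsilon}$ doubt rounds.

A TS learner draws $\xi$ after the sample and the selection are made. A union bound over the first $T^{\alpha+4\epsilon}$ doubt rounds therefore shows that, whp, every TS coordinate used in a doubt round is at most $\sqrt{2(\alpha+5\epsilon)\log T}$.

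In a round without doubt, the greedy learner has potential at most $\sum_{a\ne g}\tilde\Delta_t(a)$. A learner that has played a suboptimal arm after its initial pulls almost surely has a strictly larger potential, so it is not selected. Such rounds therefore contain at most $MK$ suboptimal pulls in total.

Thus (2) holds with $h_i=(\alpha+5\epsilon)v_i$ for TS learners and $h_i=v_i$ for UCB learners. Since $\bigoplus_ih_i\le1-\alpha+5\epsilon\sum_iv_i$, part (b) follows. ∎

#### Proof of Theorem 6.1

With private data, a learner's action sequence depends only on its own tapes and randomness. Let $C_a^i(n)$ be the number of pulls of $a\ne g$ among its first $\lceil n\rceil$ actions. On $A$, a greedy learner has $C_a^i(n)\le1$. For the other learners, convergence in probability survives conditioning on $A$. So for each fixed $\theta>0$,

$$C_a^i(T^\theta)/\log T\to2\theta v_i/D_a^2\quad\text{in probability}.\tag{3}$$

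Let $\alpha=1/(1+S)$, so that $\alpha S=1-\alpha$. Applying (3) with $\theta=1$ and $\theta=\alpha+\epsilon$ shows that whp all rounds are regular. By Lemma A.2, whp there are at most $T^{\alpha+4\epsilon}$ doubt rounds.

Let learner $1$ have parameter $v_{\min}$. For each non-greedy learner, put $\theta_i=\max\{v_{\min}/v_i,\alpha\}$. By (3), whp

$$C_a^i(T^{\theta_i+\epsilon})>C_a^1(T)\qquad\text{for every }a\ne g.$$

After $T^{\theta_i+\epsilon}$ selections, learner $i$ therefore has a larger potential than learner $1$ in every round without doubt. Hence it is selected at most $T^{\theta_i+5\epsilon}$ times in total.

One more application of (3) shows that the exploration level is at most $\sum_{i:v_i>0}v_i\theta_i=\beta$. Lemma 5.4 completes the proof. ∎

#### Proof of Lemma 5.4

Let $\Delta$ be the smallest positive gap of $\mu$, and let $D$ be large. Obtain $\lambda$ from $\mu$ by lowering the mean of $a^\star$ by $s=\Delta+D$. Then $\lambda$ has distinct coordinates, and $a^\star$ has gap $D$ under $\lambda$.

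Put $n_T=2(\beta+\epsilon)\log T/D^2$ and $G=\{N_{T+1}(a^\star)\le n_T\}$. By hypothesis, $\liminf_T\mathbb P_\lambda(G)>0$. The log-likelihood ratio of the interaction is

$$\log\frac{d\mathbb P_\lambda}{d\mathbb P_\mu}=\frac{s^2}2N_{T+1}(a^\star)-s\sum_{t:\,a_t=a^\star}(r_t-\lambda_{a^\star}).$$

The sum restricted to the first $\lfloor n_T\rfloor$ pulls has second moment at most $n_T$ under $\lambda$. By Chebyshev's inequality, its absolute value is at most $(\log T)^{2/3}$ with probability tending to one. Hence

$$\mathbb P_\mu(G)\ge T^{-(\beta+\epsilon)s^2/D^2-o(1)}.$$

On $G$, the regret under $\mu$ is at least $\Delta(T-n_T)$. Letting $D\to\infty$ and $\epsilon\to0$ proves the first claim.

In particular, for each $\epsilon>0$, $T^{\beta+\epsilon-1}\mathbb E_\mu[\mathrm{Regret}_T]\to\infty$ for almost every $\mu$. Fatou's lemma gives the Bayesian claim. ∎

### A.2 BASE ALGORITHMS

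**An index learner run alone.** Theorem 5.6 with $M=1$ gives the lower bound $T^{1-v-o(1)}$. For the upper bound, a learner that is $x$-good at round $T+1$ has regret at most $Kx/\rho$. Apply Lemma 5.2 with $T^\alpha=y$ for $y=1,2,4,\dots$ up to $T$.

Given $\mu$ as in that lemma, the regret exceeds $\widetilde{\mathcal O}(y)/\rho$ with probability at most $\widetilde{\mathcal O}(y^{-v})+\mathcal O(T^{-2})$, and it never exceeds $T\sqrt L$. Summing over $y$ and integrating as in (1) gives Bayesian regret $\widetilde{\mathcal O}(T^{(1-v)_+})$.

**The UCB learner of Afshar et al., with private data.** After $n$ pulls, its bonus is $c\sqrt{\log(2Kn/\delta)/k(a)}$. We take $\delta\in(0,1)$ fixed and set $v=c^2/2$.

Almost surely every arm is played infinitely often. Otherwise the index of some arm would grow like $\sqrt{\log n}$, while the indices of the arms played infinitely often are $o(\sqrt{\log n})$. So all averages converge, and a suboptimal arm is eventually played only while $k(a)\le(c^2+o(1))\log n/\Delta_a^2$.

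The best arm is then played in all but $\mathcal O(\log n)$ rounds, and its index tends to its mean. Comparing indices at a round in $[n/2,n]$ in which it is played gives $k(a)\ge(c^2-o(1))\log n/\Delta_a^2$. The learner is therefore $v$-logarithmic.

Finally, set $\gamma_i(\alpha)=\alpha v_i$, as for a TS learner. Every non-initial selection from the $T^\alpha$-th on is lucky, and the bonus is at most $\frac12\sqrt{L/k(a)}$. The proof of Lemma 5.2 thus applies unchanged. Lemma 5.1 with $\alpha=1/(1+S)$ then gives the bound $\widetilde{\mathcal O}(T^{1/(1+S)})$ used in Section 6.
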